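# Self-Supervised Learning Isolates Content from Style Through Its Training Dynamics, Not Its Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard explanation for the success of self-supervised learning with data augmentations is that an encoder which aligns views and maximises entropy must recover all invariant content and no style. We show that this statement is false once content has two or more dimensions, and that no other objective defined on the law of the embeddings can repair it. We then prove that its conclusion does hold for the encoders that training produces. We study gradient flow in function space from a small random initialisation, with nonlinear mixing, dependent latents and an unknown number $n_c$ of content variables. If the embedding sphere has dimension at least $2n_c+1$, then, as the initial scale vanishes, SimCLR, SimSiam and BYOL follow trajectories along which the representation is an injective function of content alone. This covers every temperature and batch size, as well as nonlinear trainable predictors. For the alignment–uniformity loss, we control the entire non-convex flow: from a sufficiently small initialisation, it ends arbitrarily close to the global optimum, and content is isolated with an error that decays exponentially in training time. The main step shows that a random low-dimensional sheet spreads to the uniform distribution under its own repulsion.

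## 1 Introduction

Self-supervised learning (SSL) trains an encoder to give similar outputs on two augmented views of one observation. A second mechanism, such as negative pairs or a stop-gradient, keeps the output from becoming constant. The hope is that the encoder retains what augmentations preserve and forgets what they change.

Von Kügelgen et al. [1] made this hope precise. They split the latent variables into an invariant *content* block and a varying *style* block, and asked when a representation contains all of the former and none of the latter. Two of their theorems concern invertible models. The third [1, Thm. 4.4], which we call the *maximum-entropy theorem*, addresses the non-invertible encoders used in practice. It asserts that every smooth minimiser of alignment minus entropy identifies content, provided its output dimension equals the content dimension. Their discussion points to two gaps: the theory concerns the global optimum of a non-convex problem, and it does not cover BYOL or SimSiam.

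We find that the first gap is essential. Optimality does not imply identification, and the maximum-entropy theorem is false. A loss sees the distribution of the embeddings, and it cannot tell whether different contents have been placed on top of each other. Training has a property that the loss lacks. Once style is gone, all embeddings are moved by one vector field, and the flow of a vector field never merges points. We turn this observation into identifiability theorems.

**Related work and its relation to ours.** The maximum-entropy argument obtains injectivity from [2, Prop. 5]. The same step is used in extensions to multimodal and partially observed data [3, 4]. Other identifiability results impose invertibility [5] or fit generative models [6]. Stop-gradients have been interpreted as entropy estimators [7], and imperfect alignment is studied in [8]. These works describe optima or arbitrary encoders. Extending identifiability theory to training and initialisation is posed as a major open direction in [9].

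Measure-preserving bijections are a classical obstacle in nonlinear ICA [10], and related ambiguities have been noted for Gaussian-regularised SSL [11, 12]. Closest to our negative result, Robinson et al. [13] show that InfoNCE minimisers can suppress one of several features. Our counterexample works under the hypotheses meant to rule this out, namely smooth encoders and matched dimension.

Training dynamics have been analysed for linear, linearised, tabular and embedding-only models [14–18]. The closest result is that of Wang et al. [15], who prove that a linear network with a directly set predictor learns the projection onto an invariant subspace. To our knowledge, no earlier result shows that training identifies content in the nonlinear model of [1].

**Structure and contributions.** After reviewing the methods (§2) and specifying data and training (§3), we state our results (§4) and discuss their limits (§5). Full proofs are in Appendix A.

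- We construct smooth global minimisers that explain an arbitrarily small fraction of the variance of content (Thm. 4.2).
- We prove that SimCLR, SimSiam and BYOL identify content in the limit of small initialisation, on every finite horizon after leaving collapse. The required embedding dimension $2n_c+1$ is sharp (Thm. 4.3).
- For the alignment–uniformity loss, we prove near-global optimality and identification over an infinite horizon, at every temperature and regularisation weight (Thm. 4.4).

## 2 Preliminaries and background

**Self-supervised learning with data augmentation.** Encoders $g$ map observations to the unit sphere $\mathbb S\subset\mathbb R^{d+1}$, which has dimension $d$. We write $\pi_v=I-vv^\top$ for the projection onto the tangent space at $v$. Let $(x_j,x_j')$ be independent pairs of views, and abbreviate the first pair by $(x,x')$.

SimCLR [19] minimises InfoNCE with temperature $\tau>0$ and batch size $K\ge2$. We use the form in [1], divided by $K$:

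$$\mathcal L_{\rm NCE}(g)=\mathbb E\Big[-g(x)\cdot g(x')/\tau+\log\sum_{j=1}^K e^{g(x)\cdot g(x_j')/\tau}\Big].$$

Wang and Isola [20] showed that large-batch InfoNCE rewards alignment and uniformity, and proposed to optimise these directly. Up to constants, their loss with weight $\lambda>0$ is

$$\mathcal L_{\rm AU}(g)=\tfrac14\,\mathbb E|g(x)-g(x')|^2+\tfrac{\lambda\tau}{2}\log\mathcal E(\rho),\qquad \mathcal E(\rho)=\iint e^{v\cdot v'/\tau}\rho(dv)\rho(dv'),$$

where $\rho$ is the law of $g(x)$.

SimSiam [21] and BYOL [22] use no negatives. They train the encoder and a predictor $p_\theta:\mathbb S\to\mathbb S$ on

$$\ell(g,\theta;\xi)=\tfrac12\,\mathbb E|p_\theta(g(x))-\xi(x')|^2,$$

without differentiating through the target $\xi$. In SimSiam $\xi=g$, and in BYOL $\xi$ is a moving average of $g$.

**Identifiability from optimality.** The maximum-entropy theorem concerns smooth encoders with values in $(0,1)^{n_c}$ and the objective

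$$\mathcal L_{\rm AlignMaxEnt}(g)=\mathbb E|g(x)-g(x')|^2-H(g(x)),$$

where $H$ is differential entropy. Its proof shows that a minimiser depends only on content and has a uniform law. It then infers injectivity from uniformity. This last inference fails. The two theorems of [1] on invertible models do not use it.

## 3 Problem formulation

We use the model of [1] with two augmented views and a compact latent space. The latent variable is $(c,s)\in\mathcal C\times\mathcal S=[0,1]^{n_c}\times[0,1]^{n_s}$. It is observed through an unknown smooth embedding $f$ into a Euclidean space. We regard functions of $x=f(c,s)$ as functions of $(c,s)$.

**Assumption 3.1 (Content invariance and style changes).** The original latent has a smooth, strictly positive density $p$. Each view is generated independently from it as follows. Content is kept, a subset $A$ of style indices is drawn with probability $p_A$, and $s_A$ is resampled from a density $q_A(\cdot\mid s_A)$. Each $q_A$ is jointly continuous, with $q_A(u\mid u)>0$ for all $u$. Every style index belongs to some $A$ with $p_A>0$.

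The density $p$ need not factorise, so style may depend on content. Style changes may be small and rare.

**Training.** Just as [1] optimises over all smooth functions, we train in function space. Let $\operatorname{grad}$ be the gradient in $L^2$ of the law of a view, projected pointwise onto the tangent space of $\mathbb S$. The two contrastive methods follow $\dot g=-\operatorname{grad}\mathcal L$. The two non-contrastive methods follow

$$\dot g=-\operatorname{grad}_g\ell,\qquad \dot\theta=-\eta\nabla_\theta\ell .$$

Here $\xi=g$ for SimSiam, while $\dot\xi=\beta\pi_\xi g$ and $\xi_0=g_0$ for BYOL. The rates $\eta,\beta>0$ are arbitrary.

**Assumption 3.2 (Random initialisation).** For a fixed $e\in\mathbb S$ and a scale $\epsilon>0$,

$$g_0=\frac{e+\epsilon G}{|e+\epsilon G|},$$

where $G$ takes values in $e^\perp\cong\mathbb R^d$. Its coordinates are i.i.d. centred Gaussian processes with $C^2$ sample paths. For some $k$ and $C$, every smooth function $\psi$ lies in their reproducing kernel Hilbert space (RKHS), with norm at most $C\|\psi\|_{C^k}$.

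This models output weights that are small relative to the output bias. A sufficiently smooth Matérn process on the observation space qualifies, so no knowledge of $f$ is needed.

**Assumption 3.3 (Predictor).** The map $(v,\theta)\mapsto p_\theta(v)$ is smooth, and $\theta$ ranges over a Euclidean space. Initially, $p_{\theta_0}(e)=e$ and $Dp_{\theta_0}(e)=wI$ with $0<w<1$. The derivative $B=\partial_\theta p_{\theta_0}(e)$ maps onto $e^\perp$.

For example, let $p_\theta(v)$ be the normalisation of $v+\pi_v\mathrm{MLP}_\theta(v)$. Any smooth MLP with a trainable output bias will do, if it is initialised to the constant $(1-w)e$.

**Notation.** We use the positive-pair operator (cf. [23]), the content average and the mean:

$$Pu(x)=\mathbb E[u(x')\mid x],\qquad \Pi u=\mathbb E[u(x)\mid c],\qquad \mathsf Mu=\mathbb E[u(x)].$$

Under Assumption 3.1, $P^j$ converges to $\Pi$ at a geometric rate $(1-\gamma)^j$ (Lemma A.1). The number $\gamma>0$ depends only on the data and the augmentations.

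## 4 Theory: block-identifiability through training

We use the notion of [1], with the output dimension left free.

**Definition 4.1 (Block-identifiability).** A representation is *content-only* if it is a function of $c$. It *block-identifies* content if this function is injective.

### 4.1 Global optima

For a square-integrable vector $y$, let $R^2(y\mid Z)$ be the fraction of its total variance explained by $\mathbb E[y\mid Z]$. This is the best score that any nonlinear probe can achieve.

The next result needs only one property of the content distribution. There must be a diffeomorphism $\Gamma$, from an open set carrying $c$ onto $(0,1)^{n_c}$, for which $\Gamma(c)$ is uniform. The Darmois construction by successive conditional distribution functions [10] provides one under Assumption 3.1. It also does so for the Gaussian content simulated in [1].

**Theorem 4.2 (Optimality does not identify content).** *Let $n_c\ge2$, let $y=y(c)$ be square-integrable with positive variance, and let $\delta>0$. There is a smooth map $\phi$ such that $\phi(c)$ has the same law as $c$ and $R^2(y\mid\phi(c))\le\delta$. Consequently:*

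*(i) The encoder $\Gamma(\phi(c))$ is a smooth global minimiser of $\mathcal L_{\rm AlignMaxEnt}$. Taking $y=c$ and $\delta<1$ disproves the maximum-entropy theorem.*

*(ii) Consider any objective on smooth encoders that depends only on the joint law of the embeddings of a batch. If it has a content-only minimiser, then it has a minimiser $g$ with $R^2(y\mid g(x))\le\delta$.*

**Proof sketch.** The Box–Muller transform [24] maps the uniform law on the open square smoothly to a Gaussian. It still does so when its angle is multiplied by an integer $m$, which makes it $m$-to-one almost everywhere. Composing such maps averages out $y$.

**Intuition.** In two or more dimensions, a distribution can be wound over itself without a crease. Entropy does not register the number of layers.

**Discussion.** The target $y$ can be content itself or any label determined by it. By (ii), a different regulariser on the embeddings does not help. A guarantee must restrict the encoder, use more than the law of its outputs, or account for how it was found.

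### 4.2 Contrastive and non-contrastive training

We take the third route. Let $y^\epsilon_t$ be the representation at time $t$. For BYOL this is the pair $(g_t,\xi_t)$ of online and target encoders, and otherwise it is $g_t$.

**Theorem 4.3 (Identifying content by training).** *Under Assumptions 3.1–3.3, consider any of the four flows, and let $d\ge2n_c+1$. There are $\kappa,\nu>0$ such that, with $T_\epsilon=\kappa^{-1}\log(1/\epsilon)$, the following holds almost surely. The flow has a solution, defined for all $t\in\mathbb R$ and independent of $\epsilon$, whose representations $h_t$ satisfy:*

*(i) Every $h_t$ is a bi-Lipschitz function of $c$ alone. In particular, it block-identifies content.*

*(ii) For every $T$ there is a $C$ such that, for all sufficiently small $\epsilon$,*

$$\sup_{0\le t\le T_\epsilon+T}\ \sup_{c,s}\ \big|y^\epsilon_t(c,s)-h_{t-T_\epsilon}(c)\big|\le C\epsilon^{\nu}.$$

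*If $d\le2n_c$, then (ii) still holds, but with positive probability no $h_t$ is injective.*

**Proof sketch.** Near collapse, all centred functions of content grow at one rate $\kappa$, and every other mode grows more slowly. What survives until the escape time $T_\epsilon$ is therefore

$$h=\Pi G-\mathsf MG. \tag{1}$$

This is a random map from $n_c$ to $d$ dimensions. It is injective by a Whitney-type dimension count, as in [25]. A content-only representation is then transported by diffeomorphisms.

**Intuition.** The initialisation already contains a faithful code for content, mixed with style. Training amplifies this code and reshapes it without tearing or gluing.

**Discussion.** Only an upper bound on $n_c$ is needed. The theorem also gives the counterpart for BYOL and SimSiam that [1] asks for, in the regime of small initialisation. The role of the predictor and stop-gradient is to make collapse unstable, with content as the fastest mode. Limits of this kind have been used for matrix factorisation [26], and our construction follows invariant manifold theory [27].

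### 4.3 Training to the global optimum

Theorem 4.3 leaves two questions open. Training might stall at a poor stationary point. Style might also return later to occupy the $d-n_c$ spare dimensions. Our main result excludes both for the alignment–uniformity loss. Let $\mathcal L_*$ be its infimum over all measurable encoders.

**Theorem 4.4 (Global convergence and identification for all time).** *Under Assumptions 3.1 and 3.2, let $d\ge2n_c+1$ and let $\lambda,\tau>0$ be arbitrary. For the gradient flow of $\mathcal L_{\rm AU}$, the following holds almost surely.*

*(i) The trajectory of Theorem 4.3 satisfies $\mathcal L_{\rm AU}(h_t)-\mathcal L_*=O(\log t/t)$.*

*(ii) For every $\delta>0$ there is an $\epsilon_0>0$ such that every run with $\epsilon<\epsilon_0$ satisfies*

$$\lim_{t\to\infty}\mathcal L_{\rm AU}(g_t)\le\mathcal L_*+\delta .$$

*For each such run there are a bi-Lipschitz map $h^\epsilon:\mathcal C\to\mathbb S$, diffeomorphisms $\Phi_t$ of $\mathbb S$ and a constant $C$ such that, for all $t\ge0$,*

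$$\sup_{c,s}\big|\Phi_t^{-1}(g_t(c,s))-h^\epsilon(c)\big|\le Ce^{-\gamma t},\qquad \operatorname{Lip}(\Phi_t),\ \operatorname{Lip}(\Phi_t^{-1})\le e^{\delta t}.$$

**Proof sketch.** Unless the embeddings are uniform, repulsion expands volume on average at the points they occupy. The sphere has finite volume, so only a very small set of starting points can be expanded for long. Stalling therefore requires $h$ to place much of its mass in this small set.

The set depends on $h$, because the embeddings generate their own force field. However, that field is analytic in space and time. Up to time $T$, there are only $\exp(\mathrm{poly}(T))$ fields that need to be distinguished. The random map $h$ has enough independent degrees of freedom to avoid all of their small sets at once. This proves (i).

Once the loss is nearly optimal, the repulsive field remains weak forever. Alignment then contracts style faster than the field can distort content, which gives (ii).

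**Intuition.** Content forms an $n_c$-dimensional sheet that fills the sphere by crumpling. It never passes through itself, and its thickness in the style directions shrinks faster than the gaps between its folds.

**Discussion.** Take $\delta<\gamma/2$. Two views with the same content have embeddings within $O(e^{-(\gamma-\delta)t})$ of each other. Views with contents $c\ne\bar c$ eventually stay at least a constant times $e^{-\delta t}|c-\bar c|$ apart. Content can thus be decoded from $g_t(x)$ with vanishing error, at a fixed positive initial scale. Some growth of the distortion is unavoidable as the loss tends to $\mathcal L_*$, since a Lipschitz image of $\mathcal C$ has zero volume in $\mathbb S$.

Global convergence results for mean-field flows typically need an initial law with a density or a large support (e.g., [28]). Here the law of $h_t(c)$ is singular at every time. The counting argument takes the place of that assumption.

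## 5 Discussion

**Theory vs practice.** Our positive results concern population gradient flow in function space, with compact latents, exactly invariant content and small initialisation. A finite network preconditions this flow. That can make content modes grow at different rates and be learnt one at a time [17], which our theorems do not cover. We have not run experiments.

For finite-batch InfoNCE, SimSiam and BYOL, the guarantee covers any fixed horizon after the escape from collapse, but not the limit $t\to\infty$. For BYOL, injectivity is proved for the online and target encoders jointly.

**Excess dimensions.** In the experiments of [1], spare output dimensions were partly filled with style. Theorem 4.4 shows that the pressure towards uniformity does not force this. Spare dimensions are also useful, since they make the initial content code injective.

**Conclusion.** Encoders with identical loss can retain all of the content or almost none of it. In the regime studied here, training selects those that retain all of it. The separation of content from style proposed in [1] therefore holds for non-invertible encoders, as a property of how they are trained.

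---

# Appendix

## A Proofs

The proof of Theorem 4.2 stands alone. The proof of Theorem 4.4 builds on that of Theorem 4.3. Constants $C$ may change from line to line.

### A.1 Proof of Theorem 4.2

**Step 1 (winding maps).** Let $U=(0,1)^{n_c}$, and let $N$ be the standard normal distribution function. For $i\ne j$ and an integer $m\ge1$, define $W:U\to U$ by replacing $(u_i,u_j)$ with

$$\Big(N\big(\sqrt{-2\log u_j}\,\cos 2\pi mu_i\big),\ N\big(\sqrt{-2\log u_j}\,\sin 2\pi mu_i\big)\Big).$$

This map is smooth. If $u$ is uniform, then so is $mu_i \bmod 1$, and the two arguments of $N$ are independent standard normals. Hence $W$ preserves the uniform law.

Knowing $W(u)$ is equivalent to knowing $mu_i\bmod1$ and all other coordinates of $u$. Conditional expectation given $W$ therefore keeps exactly the Fourier modes $n\in\mathbb Z^{n_c}$ for which $m$ divides $n_i$.

**Step 2 (averaging out the target).** Let $y_0=y\circ\Gamma^{-1}-\mathbb Ey$. Every nonzero mode has a nonzero coordinate, so

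$$\sum_i\sum_{n:\,n_i=0}|\hat y_0(n)|^2\le(n_c-1)\|y_0\|_2^2 .$$

Choose $i$ for which the inner sum is at most $(1-1/n_c)\|y_0\|_2^2$. Choose $m$ so large that modes with $|n_i|\ge m$ contribute at most $\|y_0\|_2^2/(2n_c)$. The resulting map $W_1$ satisfies $\mathbb E[y_0\mid W_1]=y_1\circ W_1$, where $y_1$ is centred and

$$\|y_1\|_2^2\le\Big(1-\frac1{2n_c}\Big)\|y_0\|_2^2 .$$

Repeat the construction with $y_1$, and so on. By the tower property, $W^*=W_r\circ\dots\circ W_1$ satisfies $\mathbb E[y_0\mid W^*]=y_r\circ W^*$. For large $r$, the map $\phi=\Gamma^{-1}\circ W^*\circ\Gamma$ has the required properties.

**Step 3 (consequences).** Alignment is nonnegative, and entropy on $U$ is at most zero. The encoder $\Gamma(\phi(c))$ attains both bounds, which proves (i).

For (ii), let $\psi(c)$ be a content-only minimiser. Both views in a pair share their content, and different pairs are independent. The batch embeddings under $\psi(c)$ and $\psi(\phi(c))$ thus have the same joint law. The second encoder is a function of $\phi(c)$, so its $R^2$ is at most $\delta$. ∎

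### A.2 Two lemmas

Let $\mathcal B$ be the Banach space of bounded Borel functions, scalar or vector-valued, with finite norm

$$\|u\|=\sup_{c,s}|u(c,s)|+\sup_s\operatorname{Lip}u(\cdot,s).$$

Scalar functions in $\mathcal B$ form a Banach algebra. By Taylor's formula, composition with a smooth function is a smooth map on $\mathcal B$, with derivatives bounded on bounded sets.

**Lemma A.1 (Mixing of style).** *The operator $P$ acts on each slice $\{c\}\times\mathcal S$ by a Markov kernel $P_c$. This kernel is Lipschitz in $c$ in total variation, uniformly in its starting point. There are $C_0\ge1$ and $\gamma\in(0,1)$ such that, as operators on $\mathcal B$,*

$$\|P^j-\Pi\|\le C_0(1-\gamma)^j,\qquad\|e^{-t(I-P)}-\Pi\|\le C_0e^{-\gamma t}.$$

*Proof.* By compactness, there is an $r>0$ such that every $q_A(s_A\mid u_A)$ is bounded away from zero for $|s_A-u_A|_\infty\le r$. A view has density

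$$\mu(c,s)=\sum_Ap_A\int p(c,u_A,s_{A^c})\,q_A(s_A\mid u_A)\,du_A .$$

This density is bounded above and away from zero, and it is smooth in $c$ with bounded derivatives.

Let $Q$ be the augmentation kernel on $\mathcal S$. Then $P_c=Q_c^*Q$, where Bayes' rule gives

$$Q_c^*(s,du)=\mu(c,s)^{-1}\sum_Ap_A\,p(c,u)\,q_A(s_A\mid u_A)\,du_A\,\delta_{s_{A^c}}(du_{A^c}).$$

The Lipschitz dependence on $c$ follows from this formula.

If $p_A>0$, both $Q$ and $Q_c^*$ dominate a fixed multiple of the kernel $1\{|u_A-s_A|_\infty\le r\}\,du_A\,\delta_{s_{A^c}}$. A high even power of this kernel dominates a multiple of uniform resampling of $s_A$. These sets $A$ cover all style indices. Hence some power of $P_c$ dominates a multiple of Lebesgue measure, uniformly in $c$ and the starting point. Writing $\operatorname{osc}$ for oscillation over $s$, we obtain a $\varrho<1$ with

$$\operatorname{osc}(P_c^ju)\le C\varrho^j\operatorname{osc}u .$$

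Since $I-P_c$ and $P_c-P_{\bar c}$ annihilate constants,

$$\sup|(I-P_c)u|\le\operatorname{osc}u,\qquad\sup|(P_c-P_{\bar c})u|\le C|c-\bar c|\operatorname{osc}u .$$

In $(I-P_c)P_c^j\,u(c,\cdot)$, replace $c$ by $\bar c$ in one of the $j+2$ factors at a time. Each replacement changes the result by at most $C\varrho^j|c-\bar c|\,\|u\|$. Thus $\|P^j-P^{j+1}\|\le C(j+2)\varrho^j$.

Summing shows that $P^j$ converges in operator norm at rate $(1-\gamma)^j$, for any $1-\gamma\in(\varrho,1)$. The limit is $\Pi$, because $\mu(\cdot\mid c)$ is stationary for $P_c$. Finally, $e^{-t(I-P)}-\Pi=e^{-t}\sum_jt^j(P^j-\Pi)/j!$. ∎

**Lemma A.2 (The initial content code).** *Let $h$ be as in (1).*

*(a) If $d\ge2n_c+1$, then $h$ is almost surely bi-Lipschitz.*

*(b) If $d\le2n_c$, then $h$ is non-injective with positive probability.*

*(c) Let $0<r\le1$, and let $c_1,\dots,c_m$ be at mutual distance at least $r$. For every Borel set $S\subset\mathbb R^d$,*

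$$\mathbb P\big(h(c_j)\in S\text{ for all }j\big)\le\big(Cr^{-kd}\operatorname{vol}S\big)^m .$$

*Proof.* We use two standard facts about a centred Gaussian process $G_1$ with RKHS $\mathcal H$ [29]. A continuous linear functional $\Lambda$ satisfies $\operatorname{Var}\Lambda(G_1)\ge\Lambda(\psi)^2/\|\psi\|_{\mathcal H}^2$ for every nonzero $\psi\in\mathcal H$. Also, every uniform neighbourhood of an element of $\mathcal H$ has positive probability.

(a) The smoothness of $\mu$ in $c$ implies $h\in C^2$. For $|v|=1$, $r\ge0$ and $c,c+rv\in\mathcal C$, put

$$Z(c,v,r)=\int_0^1Dh(c+urv)\,v\,du .$$

For $r>0$, this is the difference quotient $(h(c+rv)-h(c))/r$. The coordinates of $Z(c,v,r)$ are independent Gaussians. Testing with the linear function $\psi(c)=v\cdot c$ bounds their variance below, uniformly in the parameters.

The parameter set is compact and has a $\delta$-net of size $O(\delta^{-2n_c})$. If $Z$ has a zero and Lipschitz constant at most $M$, then $|Z|\le M\delta$ at some net point. This has probability $O(\delta^{-2n_c}(M\delta)^d)$, which tends to zero with $\delta$. Since $Z$ is almost surely Lipschitz, it almost surely has no zero. Hence $\min|Z|>0$.

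(b) Choose distinct interior points $c_1,c_2$, and linear maps $L_1,L_2:\mathbb R^{n_c}\to\mathbb R^d$ whose ranges span $\mathbb R^d$. Take a smooth $\psi$ equal to $L_i(c-c_i)$ near $c_i$. On some $d$-dimensional subspace, the map $(u_1,u_2)\mapsto\psi(c_1+u_1)-\psi(c_2+u_2)$ is a linear isomorphism near zero. By Brouwer's theorem, every sufficiently small continuous perturbation of it has a zero there. So $h$ has a double point whenever $G$ is uniformly close to $\psi$.

(c) The density of $c$ is bounded above and away from zero. Hence there are smooth functions $\psi_j$, supported in the open balls of radius $r/2$ around $c_j$, with

$$\psi_j(c_j)=1,\qquad \mathsf M\psi_j=0,\qquad\|\psi_j\|_{C^k}\le Cr^{-k}.$$

To construct one, subtract a bounded multiple of an annular bump from a central bump.

For a unit vector $a\in\mathbb R^m$, test one coordinate of $\sum_ja_jh(c_j)$ with $\psi=\sum_ja_j\psi_j$. The supports are disjoint, so $\|\psi\|_{\mathcal H}\le Cr^{-k}$ and the variance is at least $r^{2k}/C$. All eigenvalues of the covariance of $(h(c_j))_{j\le m}$ are therefore at least $r^{2k}/C$. Its density is at most $(Cr^{-kd})^m$. ∎

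### A.3 Proof of Theorem 4.3

Write the state as $Y=(y,\theta)$, omitting $\theta$ for the contrastive methods. We prove (ii) in the stronger norm of $\mathcal B$.

**Step 1 (structure of the flows).** The velocity of $y$ at $x$ is a finite sum of conditional expectations of smooth functions of $\theta$ and the batch embeddings. In each, one view of the batch is conditioned to equal $x$. For $\mathcal L_{\rm AU}$ there is also a factor $1/\mathcal E(\rho)$, with $\mathcal E(\rho)\ge e^{-1/\tau}$. The velocity of $\theta$ is an unconditional expectation of the same kind. By Lemma A.1, each flow is a smooth ODE with $y\in\mathcal B$.

Solutions exist for all positive times. For the non-contrastive methods,

$$\tfrac{d}{dt}\ell\le-\|\dot g\|_2^2-|\dot\theta|^2/\eta+2\|\dot\xi\|_2\le C-|\dot\theta|^2/\eta,$$

because $\dot\xi=\dot g$ or $|\dot\xi|\le\beta$. As $\ell$ is bounded, $\theta$ stays bounded on bounded intervals. For all four methods the values of $y$ lie in a compact set. On bounded intervals, therefore, $\|\dot y\|\le C(1+\|y\|)$, which excludes blow-up.

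Suppose that $y$ is content-only. Then the partner of $x$ has the same embedding as $x$, and the other pairs are independent of $x$. Consequently,

$$\dot y(x)=V[Y](y(x)). \tag{2}$$

Here $V[Y]$ is a tangent vector field on $\mathbb S$, or on $\mathbb S\times\mathbb S$ for BYOL, and it is jointly smooth in $Y$ and its argument. In particular, content-only states remain content-only.

**Step 2 (linearisation at collapse).** Use the chart $u\mapsto(e+u)/|e+u|$ for $u\in e^\perp$, and put $\vartheta=\theta-\theta_0$. The collapsed state $Y=0$ is an equilibrium. The initial state is $\epsilon Y_0$, where every encoder component of $Y_0$ equals $G$ and $\vartheta=0$. Let $\mathcal A$ be the linearisation at zero.

In this chart, the inner product of two points is $1-\frac12|u-u'|^2$ up to higher-order terms. Expanding the contrastive losses gives

$$\mathcal A_{\rm NCE}=\kappa(P-\mathsf M),\quad\kappa=\frac{2(K-1)}{K\tau};\qquad\qquad\mathcal A_{\rm AU}=P-I+\lambda(I-\mathsf M),\quad\kappa=\lambda .$$

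For the non-contrastive methods, let $\zeta$ be the chart coordinate of the target. The linearised equations are

$$\dot u=w(P\zeta-wu-B\vartheta),\qquad\dot\vartheta=\eta B^\top(\mathsf M\zeta-w\mathsf Mu-B\vartheta),$$

with $\zeta=u$ for SimSiam and $\dot\zeta=\beta(u-\zeta)$ for BYOL. Put $\chi(\omega)=1$ in the first case and $\chi(\omega)=\beta/(\omega+\beta)$ in the second. Since $0<w<1$, there is a unique $\kappa>0$ with $\kappa+w^2=w\chi(\kappa)$.

In every case, the state space splits into three closed $\mathcal A$-invariant subspaces.

*Centred functions of content.* Here $\mathcal A$ acts pointwise by a matrix $\mathcal A_c$. Except for BYOL, $\mathcal A_c=\kappa I$. For BYOL,

$$\mathcal A_c=\begin{pmatrix}-w^2&w\\ \beta&-\beta\end{pmatrix}\otimes I_d .$$

The $2\times2$ matrix has the eigenvalue $\kappa$, with positive left and right eigenvectors, and one negative eigenvalue.

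*Functions in $\ker\Pi$.* Here $P$ has spectral radius at most $1-\gamma$. We claim that the spectrum of $\mathcal A$ lies in $\operatorname{Re}\omega<\kappa$. This is immediate for the contrastive methods. For the others, $\omega-\mathcal A$ is invertible whenever $\omega+w^2-w\chi(\omega)P$ is. If $\operatorname{Re}\omega\ge\kappa$, that operator is invertible because $|\omega+w^2|\ge w\chi(\kappa)\ge w|\chi(\omega)|$.

*Constant functions, together with $\vartheta$.* For the contrastive methods, $\mathcal A=0$ here. For the others, suppose there is an eigenvalue $\omega$ with $\operatorname{Re}\omega\ge\kappa$. The residual $r=\zeta-wu-B\vartheta$ of an eigenvector is nonzero, since otherwise the eigenvector vanishes. It satisfies

$$\omega r=\big(w\chi(\omega)-w^2\big)r-\eta BB^\top r .$$

As $BB^\top$ is positive definite, taking the inner product with $r$ gives $\operatorname{Re}\omega<w\chi(\kappa)-w^2=\kappa$. This is a contradiction.

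For a bounded operator, the growth rate of its exponential is the largest real part of its spectrum. Hence there is a $\nu\in(0,1)$ such that, for $t\ge0$,

$$\|e^{t\mathcal A}\|\le Ce^{\kappa t},\qquad\|e^{-\kappa t}e^{t\mathcal A}Y_0-Y_*\|\le Ce^{-\nu\kappa t}\|G\|,\qquad Y_*=(\alpha\otimes h,\,0). \tag{3}$$

Here $\alpha=1$, except for BYOL, where $\alpha\in\mathbb R^2$ is a positive eigenvector for $\kappa$.

**Step 3 (the limiting trajectory).** Fix $R\ge\|G\|$. The constants below, including $t_0$, depend on $G$ only through $R$. Write the flow as $\dot Y=\mathcal AY+\mathcal R(Y)$. Near zero,

$$\|\mathcal R(Y)-\mathcal R(Y')\|\le C(\|Y\|+\|Y'\|)\,\|Y-Y'\| .$$

Choose $M$ with $\|e^{t\mathcal A}Y_0\|\le Me^{\kappa t}$ for $t\ge0$, and consider

$$\bar Y_t=e^{\kappa t}Y_*+\int_{-\infty}^te^{(t-r)\mathcal A}\mathcal R(\bar Y_r)\,dr,\qquad t\le t_0 .$$

Work in the ball of radius $2M$ for the norm $\sup_{t\le t_0}e^{-\kappa t}\|Y_t\|$. By (3), the integral term has size and Lipschitz constant $O(e^{\kappa t_0})$ on this ball. For sufficiently negative $t_0$ there is thus a unique fixed point, and

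$$\bar Y_t=e^{\kappa t}Y_*+O(e^{2\kappa t}). \tag{4}$$

The iteration preserves content-only states, so $\bar Y_t$ is content-only. Continue it to all times by Step 1, and let $h_t$ be its representation.

**Step 4 (convergence).** Let $Y_t^\epsilon$ be the true state at time $T_\epsilon+t$. It solves the same integral equation with lower limit $-T_\epsilon$ and first term $\epsilon e^{(t+T_\epsilon)\mathcal A}Y_0$. Since $\epsilon=e^{-\kappa T_\epsilon}$, the same contraction gives $\|Y^\epsilon_t\|\le2Me^{\kappa t}$ on $[-T_\epsilon,t_0]$.

Put $\Delta(t)=e^{-\kappa t}\|Y_t^\epsilon-\bar Y_t\|$. Subtracting the two equations and using (3),

$$\Delta(t)\le C\epsilon^\nu e^{-\nu\kappa t}+C\epsilon+C\int_{-T_\epsilon}^te^{\kappa r}\Delta(r)\,dr .$$

As $\nu<1$, Grönwall's inequality gives $\Delta(t)\le C\epsilon^\nu(1+e^{-\nu\kappa t})$. Thus $\|Y_t^\epsilon-\bar Y_t\|\le C\epsilon^\nu$ on $[-T_\epsilon,t_0]$. Lipschitz dependence on initial conditions extends this bound to any fixed time $T$. This proves (ii).

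**Step 5 (injectivity).** Put $V_t=V[\bar Y_t]$. The derivative of (2) at zero, in a content-only direction $Y$, is $DV[0](0)\,y+\Lambda(Y)$. Here $\Lambda$ is the derivative of $Y\mapsto V[Y](0)$, so $\Lambda(Y)$ is a constant vector. For centred $y$ and $\vartheta=0$, this expression equals $\mathcal A_cy$. Taking means shows that $\Lambda(Y_*)=0$ and $DV[0](0)=\mathcal A_c$.

By (4), it follows that $V_t(0)=O(e^{2\kappa t})$ and $DV_t(0)=\mathcal A_c+O(e^{\kappa t})$. For $t\le t_0$ and $u$ near zero, therefore,

$$|V_t(u)-\mathcal A_cu|\le C(e^{2\kappa t}+|u|^2),\qquad|DV_t(u)-\mathcal A_c|\le C(e^{\kappa t}+|u|). \tag{5}$$

For $a\in\mathbb R^d$ with $|a|\le4R$, solve

$$\Psi_t(a)=e^{\kappa t}\alpha\otimes a+\int_{-\infty}^te^{(t-r)\mathcal A_c}(V_r-\mathcal A_c)(\Psi_r(a))\,dr . \tag{6}$$

By (5), this is again a contraction in the weighted norm, with constant $O(e^{\kappa t_0})$. After decreasing $t_0$, the map $a\mapsto e^{-\kappa t}\Psi_t(a)-\alpha\otimes a$ has Lipschitz constant at most $|\alpha|/2$. So $\Psi_t$ is bi-Lipschitz for $t\le t_0$.

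For $t>t_0$, define $\Psi_t$ by composing $\Psi_{t_0}$ with the flow of $V$. This flow consists of diffeomorphisms of a compact manifold, so $\Psi_t$ remains bi-Lipschitz.

By (2), the curve $t\mapsto h_t(c)$ is an integral curve of $V$. Variation of constants, together with (4), shows that it solves (6) with $a=h(c)$, where $|h(c)|\le2R$. Uniqueness gives

$$h_t=\Psi_t\circ h\qquad\text{for all }t\in\mathbb R. \tag{7}$$

Part (i) now follows from Lemma A.2(a), and the last assertion from Lemma A.2(b). ∎

### A.4 Proof of Theorem 4.4

The gradient flow of $\mathcal L_{\rm AU}$ is

$$\dot g=\pi_g(Pg)+V[\rho](g),\qquad V[\rho](v)=-\frac{\lambda}{\mathcal E(\rho)}\int\big(v'-(v\cdot v')v\big)\,e^{v\cdot v'/\tau}\rho(dv'). \tag{8}$$

The first term vanishes for content-only encoders. The field $V_t$ of §A.3 is therefore $V[\rho_t]$, where $\rho_t$ is the law of $h_t(c)$. Let $L\ge1$ bound the size and the Lipschitz constants of $V[\rho]$ and of its spherical divergence, uniformly in $\rho$.

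Steps 1–3 prove (i), and Steps 4–5 prove (ii).

**Step 1 (suboptimality forces expansion).** By the Funk–Hecke formula,

$$e^{v\cdot v'/\tau}=\sum_{l\ge0}b_l\sum_jH_{lj}(v)H_{lj}(v').$$

The $H_{lj}$ are real spherical harmonics, orthonormal for the uniform probability measure. The $b_l$ are positive multiples of modified Bessel functions at $1/\tau$, so $b_l>0$. The series converges with all derivatives.

With $m_l=\sum_j(\int H_{lj}\,d\rho)^2$, we have $\mathcal E(\rho)=b_0+\sum_{l\ge1}b_lm_l$. The uniform law is thus the unique minimiser of $\mathcal E$, and $\mathcal L_*\ge\frac{\lambda\tau}2\log b_0$.

The field $V[\rho]$ is the spherical gradient of $-\lambda\tau\,\mathcal E(\rho)^{-1}\int e^{v\cdot v'/\tau}\rho(dv')$. Since the Laplacian acts on $H_{lj}$ by $-l(l+d-1)$,

$$\int\operatorname{div}V[\rho]\,d\rho=\frac{\lambda\tau}{\mathcal E(\rho)}\sum_{l\ge1}l(l+d-1)\,b_lm_l\ \ge\ \lambda\tau d\Big(1-\frac{b_0}{\mathcal E(\rho)}\Big).$$

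For laws with a density, this is the usual computation of entropy production. Here it is applied to singular laws.

Fix $R$, and consider any function $G\in\mathcal B$ with $\|G\|\le R$. For an integer $T\ge2$ and $|a|\le2R$, define

$$J_G(a)=\int_{t_0}^{t_0+T}\operatorname{div}V_t(\Psi_t(a))\,dt .$$

Then $|J_G|\le LT$. By Liouville's formula, $e^{J_G(a)}$ is the Jacobian at $\Psi_{t_0}(a)$ of a diffeomorphism of $\mathbb S$. That Jacobian integrates to the volume of $\mathbb S$. The bi-Lipschitz constants of $\Psi_{t_0}$ depend only on $R$, so

$$\int_{|a|\le2R}e^{J_G(a)}\,da\le C, \tag{9}$$

with $C$ independent of $G$ and $T$.

Along $h_t$ the alignment term is zero, so $\mathcal E(\rho_t)$ is nonincreasing. By (7),

$$\mathbb E_c\,J_G(h(c))\ \ge\ T\lambda\tau d\Big(1-\frac{b_0}{\mathcal E(\rho_{t_0+T})}\Big). \tag{10}$$

**Step 2 (few expansion profiles are possible).** We claim that, for large $T$, the family $\{J_G:\|G\|\le R\}$ contains a $1$-net in the supremum norm of size at most $\exp(CT^{d+4})$.

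We use the classical entropy bound for analytic functions [30], whose proof is short. Consider holomorphic functions bounded by $M$ on a ball of radius $2r$ in $\mathbb C^n$. On the concentric ball of radius $r$, their Taylor polynomials of degree $q$ have error at most $M2^{-q}$. These polynomials form a bounded subset of a normed space of dimension $O(q^n)$. Taking $q$ of order $\log(1/\sigma)$ partitions the family into $\exp(O(\log^{n+1}(1/\sigma)))$ classes of diameter at most $\sigma$ on the smaller ball.

We apply this bound to $\Psi_{t_0}$, to $V$ and to $\operatorname{div}V$.

In the chart at $e$, formula (8) extends holomorphically to a fixed complex neighbourhood of zero, with a bound independent of $\rho$. By Cauchy's estimates, (5) holds on a smaller such neighbourhood. For sufficiently negative $t_0$, the contraction (6) therefore applies to complex $|a|\le4R$. Its iterates are holomorphic in $a$. Hence $\Psi_{t_0}$ is holomorphic and uniformly bounded on $|a|<4R$.

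Next, view the content-only flow as an ODE for a bounded function $\mathcal C\to\mathbb C^{d+1}$, extending the dot product bilinearly. On a supremum-norm neighbourhood of the sphere-valued functions, of fixed radius, we have $|\mathcal E|\ge e^{-1/\tau}/2$. The right-hand side is bounded and holomorphic there. Picard iteration in complex time extends $h_t$, within this neighbourhood, to a disc of fixed radius around every real $t$.

Consequently, $V_t(v)$ and $\operatorname{div}V_t(v)=\operatorname{tr}DV_t(v)-v^\top DV_t(v)v$ are holomorphic and uniformly bounded on balls of fixed radius in $\mathbb C^{d+2}$, centred at the points of $\mathbb R\times\mathbb S$. The set $[t_0,t_0+T]\times\mathbb S$ is covered by $O(T)$ balls of half that radius.

Take $\sigma=e^{-(L+1)T}$. The triples $(\Psi_{t_0},V,\operatorname{div}V)$ fall into at most $\exp(CT\cdot T^{d+3})$ classes of diameter $\sigma$. Within a class, Grönwall's inequality shows that the trajectories $\Psi_t(a)$ differ by at most $C\sigma e^{LT}$. The functions $J_G$ then differ by at most $CT\sigma e^{LT}$, which is at most $1$ for large $T$. Choosing one member of each class proves the claim.

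**Step 3 (a random initialisation avoids them all).** Put $b=2+kd(d+5)$ and $m=T^{d+4}$. For each member $J$ of the net, define the deterministic set

$$S_J=\{a:\ |a|\le2R,\ J(a)\ge b\log T\}.$$

By (9), $\operatorname{vol}S_J\le CT^{-b}$.

Now let $G$ be random. Suppose that

$$\|G\|\le R\qquad\text{and}\qquad\mathbb E_c\,J_G(h(c))\ge b\log T+2. \tag{11}$$

Some $J$ in the net then has $\mathbb E_cJ(h(c))\ge b\log T+1$. Since $J\le LT$, the following event occurs for this $J$:

$$\Omega_J=\Big\{\mathbb P_c\big(h(c)\in S_J\big)\ge\frac1{LT}\Big\}.$$

To bound its probability, draw contents $c_1,\dots,c_m$ independently of each other and of $G$. A ball of radius $r\le1$ has content probability at most $C_1r$, for some $C_1\ge1$. Set $r=1/(2C_1LTm)$, so that $r^{-1}\le CT^{d+5}$.

Fix $G\in\Omega_J$. Given the earlier draws, each new draw has probability at least $1/(2LT)$ of lying in $h^{-1}(S_J)$ and at distance at least $r$ from all of them. On the other hand, Lemma A.2(c) applies to every fixed $r$-separated tuple. Fubini's theorem gives

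$$\mathbb P(\Omega_J)\,(2LT)^{-m}\le\big(Cr^{-kd}T^{-b}\big)^m .$$

By the choice of $b$, this yields $\mathbb P(\Omega_J)\le(C/T)^m$.

The net has at most $e^{Cm}$ members. The union of the $\Omega_J$ thus has probability at most $(C'/T)^m$, which is summable in $T$. By the Borel–Cantelli lemma, almost surely (11) holds for only finitely many $T$.

Apply this for every integer $R$, and choose $R\ge\|G\|$. Then (10) and monotonicity give $\mathcal E(\rho_t)-b_0=O(\log t/t)$. Therefore $\mathcal L_*=\frac{\lambda\tau}2\log b_0$, and (i) follows.

**Step 4 (repulsion stays weak).** We may assume that $\delta\le\gamma/12$. Extend each $V[\rho]$ from $\mathbb S$ to $\mathbb R^{d+1}$ as $V[\rho](v/|v|)$ times a fixed smooth radial cutoff that equals one near $\mathbb S$.

The set of laws on $\mathbb S$ is weakly compact. Both $\rho\mapsto\mathcal E(\rho)$ and $\rho\mapsto V[\rho]\in C^3$ are continuous. The field vanishes at the uniform law, which is the unique minimiser of $\mathcal E$. Hence there is a $\delta'\in(0,\delta]$ such that

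$$\mathcal L_{\rm AU}(g)\le\mathcal L_*+\delta'\quad\Longrightarrow\quad\|V[\rho]\|_{C^3}\le\delta .$$

By (i), choose $T$ with $\mathcal L_{\rm AU}(h_T)\le\mathcal L_*+\delta'/2$. Step 4 of §A.3 gives

$$\|g_{T_\epsilon+T}-h_T\|\le\sigma,\qquad\sigma:=C\epsilon^\nu .$$

For small $\epsilon$, the loss of the true run is at most $\mathcal L_*+\delta'$ at time $T_\epsilon+T$. It is nonincreasing, which proves the first assertion of (ii). From that time on, the repulsive field of the true run has $C^3$ norm at most $\delta$.

**Step 5 (style vanishes and content survives).** Restart the clock at $T_\epsilon+T$. Let $\Phi_t$ be the flow of the repulsive field of the true run. It preserves $\mathbb S$. The variational equations give

$$\|D\Phi_t\|_\infty,\ \|(D\Phi_t)^{-1}\|_\infty\le e^{\delta t},\qquad\|D^j\Phi_t\|_\infty\le Ce^{j\delta t}\quad(j=2,3).$$

Put $u_t=\Phi_t^{-1}\circ g_t$. This change of variables removes the repulsion from (8):

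$$\dot u_t(x)=D\Phi_t(u_t(x))^{-1}\,\mathbb E\big[\pi_{g_t(x)}\,g_t(x')\mid x\big].$$

For unit vectors, $\pi_vv'=v'-v+\frac12|v'-v|^2v$. Substitute $g_t=\Phi_t\circ u_t$, write $\Delta=u_t(x')-u_t(x)$, and apply Taylor's formula with integral remainder. This gives

$$\dot u_t=-(I-P)u_t+\mathcal R_t,\qquad\mathcal R_t(x)=\mathbb E\big[\mathcal Q_t(u_t(x),u_t(x'))[\Delta,\Delta]\mid x\big].$$

Here $\mathcal Q_t$ takes values in bilinear maps. By the derivative bounds above, its $C^1$ norm on the product of unit balls is at most $Ce^{6\delta t}\le Ce^{\gamma t/2}$.

Let $u_t^\perp=u_t-\Pi u_t$. The two views share their content, so $\Delta=u_t^\perp(x')-u_t^\perp(x)$. The product rule for Lipschitz functions and Lemma A.1 imply

$$\|\mathcal R_t\|\le Ce^{\gamma t/2}\,(1+\|u_t\|)\,\|u_t^\perp\|^2 .$$

Consider the maximal interval on which

$$\|u_t\|\le\|h_T\|+1,\qquad\|u_t^\perp\|\le2C_0\sigma e^{-\gamma t}.$$

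On this interval, $\|\mathcal R_t\|\le C\sigma^2e^{-3\gamma t/2}$, with $C$ independent of $\epsilon$. Use variation of constants, Lemma A.1 and the identity $\frac{d}{dt}\Pi u_t=\Pi\mathcal R_t$. They give

$$\|u_t^\perp\|\le(C_0\sigma+C\sigma^2)\,e^{-\gamma t},\qquad\|\Pi u_t-h_T\|\le C\sigma .$$

For small $\epsilon$, these estimates strictly improve both defining inequalities. The interval is therefore $[0,\infty)$.

The derivative of $\Pi u_t$ is integrable, so $\Pi u_t$ converges in $\mathcal B$ to a content-only function $h^\epsilon$. Moreover,

$$\|u_t-h^\epsilon\|\le C\sigma e^{-\gamma t},\qquad\|h^\epsilon-h_T\|\le C\sigma .$$

As a uniform limit of sphere-valued functions, $h^\epsilon$ takes values in $\mathbb S$. By Theorem 4.3, $h_T$ is bi-Lipschitz. The norm of $\mathcal B$ controls Lipschitz constants in $c$, so $h^\epsilon$ is also bi-Lipschitz for small $\epsilon$.

Finally, return to the original clock. Set $\Phi_t=\mathrm{id}$ before time $T_\epsilon+T$, and enlarge $C$ accordingly. This proves (ii). ∎
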